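# Nested Mean-Field Sampling for Cooperative Multi-Agent Reinforcement Learning on Networks with Hubs

Claude

*Autonomous unpublished manuscript*

## Abstract

Subsampling lets each agent of a large cooperative system act after looking at only $k$ agents. It was introduced for a star of identical agents, and we ask on which networks it works. We propose `NESTED-MFQ`, an algorithm that samples along a hierarchy of groups. It learns a policy that is $\epsilon$-optimal against the best centralized policy, from every state. Each agent's observations, simulator calls and online computation are independent of the number of agents and of the degrees. All agents may differ, and their interactions need not be weak. The guarantee covers all planar and minor-free networks, as well as dense and geometric ones. We also prove a converse: a class of graphs that excludes a topological minor admits such policies **if and only if** it is fractionally treedepth-fragile.

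## 1 Introduction

Cooperative multi-agent reinforcement learning (MARL) models power grids, road traffic and robot teams. Its basic obstacle is that the joint state and action spaces are exponential in the number $n$ of agents.

There are two standard remedies. Mean-field methods apply when each agent feels an average over a large population. Localized methods apply when every neighborhood is small. Many networks satisfy neither condition. A distribution grid has long chains, and it has hubs at many scales. A hub has too many neighbors to enumerate and too much influence to average out or delete.

Anand, Karmarkar and Qu [1] studied the simplest network with a hub, in which one global agent drives $n$ homogeneous local agents. They proposed that each agent act on a sample of $k$ agents, with an error independent of $n$, and they left weaker network assumptions as an open direction. We ask: *On which networks can agents that each see a bounded sample do almost as well as a planner who sees everything?*

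**Contributions.** We answer this question for every graph class that excludes a topological minor. This includes all bounded-degree classes and all proper minor-closed classes.

**Nested sampling algorithm.** We arrange the agents in a hierarchy and give each group one shared sample. We prove that value iteration can be carried out, to any accuracy, on functions of such samples. The main step is a maximization procedure in which each agent computes its own coordinate of a near-optimal joint action (Lemma 4.1).

**Sample complexity and theoretical guarantee.** `NESTED-MFQ` is near-optimal whenever a hierarchy of bounded depth dominates most interaction weights (Theorem 4.2). This condition holds for arbitrary weights on every fractionally treedepth-fragile class. In particular, globally optimal control of minor-free networks has a polynomial-time additive approximation scheme (Corollary 4.4).

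**A matching converse.** If a class excludes a topological minor and is not fragile, then no bounded sample suffices. This holds even when agents share randomness and adaptively query anyone in the network (Theorem 4.5).

**Related work.** Localized actor-critic methods [4] find approximate stationary points at a cost exponential in the neighborhood size. Localized policy iteration [5] reaches global near-optimality, with entropy regularization and a bound on the interaction strength. To our knowledge, no earlier result gives global near-optimality with degree-independent cost for strongly interacting agents, even on trees.

*Mean-field RL.* Subsampling has been extended to dense graphon models [2] and to Nash equilibria on the star [3]. Mean-field control has been developed for limits of sparse graphs [6, 7]. Jackson and Lacker [8] bound the loss of distributed control under convexity. We take the idea of subsampling from [1] but use none of its results; see Remark 4.7.

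*Other related works.* Static constraint problems have approximation schemes on planar graphs [9] and on dense graphs [10, 11]. Romero, Wrochna and Živný [12] unify the two, using Dvořák's fractional fragility [13]. That unification concerns centralized one-shot optimization. Each level of our maximization procedure adapts the partition-and-guess argument of Goldreich, Goldwasser and Ron [11]. Our recursion over time resembles sparse sampling [14].

The closest precedent for our converse is by Hutchcroft, Rospuskova and Tamuz [15]. They show that bounded-radius coordination on bounded-degree graphs is efficient exactly on hyperfinite families, and we borrow their idea of coupling influence distributions to build a partition. Our passage from small diameter to small treedepth adapts the splitter game of Grohe, Kreutzer and Siebertz [16].

## 2 Preliminaries

**Notation.** Let $[n]=\{1,\dots,n\}$ and $\mu(X)=\sum_{i\in X}\mu_i$. Vector inequalities are entrywise, and $\mathrm{TV}$ is total variation distance. Constants in $O(\cdot)$ are absolute unless parameters are declared fixed.

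### 2.1 Problem formulation

Agent $i\in[n]$ has a state $s_i\in\mathcal S$ and an action $a_i\in\mathcal A$. Both sets are finite and $|\mathcal A|\ge2$. Write $z_i=(s_i,a_i)\in\mathcal Z$.

A *network* consists of a probability vector $w$ and a nonnegative matrix $W$ with row sums at most 1. It *lives on* a graph $G$ with vertex set $[n]$ if $W_{ij}=0$ for all distinct non-adjacent $i,j$. Agent $i$ feels the field
$$x_i(z)=\sum_jW_{ij}\,\phi_{ij}(z_i,z_j),\qquad \phi_{ij}:\mathcal Z^2\to[0,1]^m .$$
Next states are drawn independently, and the team receives a weighted reward:
$$s_i'\sim P_i(\cdot\mid z_i,x_i(z)),\qquad r(z)=\sum_iw_i\,r_i(z_i,x_i(z)).$$
For $\gamma\in(0,1)$, let $V^\pi(s)=(1-\gamma)\,\mathbb E\big[\sum_{t\ge0}\gamma^tr(z(t))\mid s(0)=s\big]$. Let $V^*$ be the optimum over all centralized policies. A policy is *$\epsilon$-optimal* if $V^\pi\ge V^*-\epsilon$ at every state.

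**Assumption 2.1 (Bounded Lipschitz model).** Rewards $r_i$ lie in $[0,1]$. For some $L\ge1$, both $r_i$ and $P_i$ (in $\mathrm{TV}$) are $L$-Lipschitz in the field, in the $\ell_1$ norm.

**Assumption 2.2 (Generative model).** The learner knows $w$, $W$ and $\phi$. A simulator call $(i,z_i,x)$ returns $r_i(z_i,x)$ and a draw from $P_i(\cdot\mid z_i,x)$.

**Definition 2.3 ($k$-sample policy).** At each step the agents share a random string. Each agent reads the current states of at most $k$ agents, chosen anywhere and possibly adaptively. It acts on the strings and states it has seen.

A graph class is *samplable* if for all $\epsilon,\gamma,m,L,|\mathcal S|,|\mathcal A|$ there is a $k$ such that every model with these parameters, living on a graph of the class, has an $\epsilon$-optimal $k$-sample policy.

**Definition 2.4 (Fragility).** A graph has *treedepth* at most $h$ if some rooted forest on its vertices has at most $h$ vertices on each root-to-leaf path, and every edge of the graph joins a vertex to an ancestor.

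A class is *fractionally treedepth-fragile*, or *fragile*, if for every $\tau>0$ there is an $h$ with the following property. For every graph $G$ in the class and every probability vector $\mu$ on its vertices, some $X$ with $\mu(X)\le\tau$ leaves $G-X$ with treedepth at most $h$. This is the dual form of the usual definition [12, 17].

**Influence weights.** A probability vector $\mu$ is a *$\kappa$-influence vector*, for $\kappa\ge1$, if $w\le\kappa\mu$ and $\mu W\le\kappa\mu$. One always exists with $\kappa=2$: normalize $\sum_{t\ge0}2^{-t-1}wW^t$. Agents with $\mu_i=0$ affect neither the reward nor any agent of positive weight, so the algorithm ignores them.

A *hierarchy of depth $h\ge1$* is a rooted tree whose leaves are the agents, all at depth $h$. Its nodes are *groups*, and $\mu(g)$ is the weight of the agents below $g$. Leaves have height 0. The lowest common ancestor of $i$ and $j$ is $i\wedge j$.

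**Definition 2.5 (Nested network).** For $\Lambda\ge1$, call $(i,j)$ *dominated* if
$$W_{ij}\le\Lambda\,\mu_j/\mu(i\wedge j).$$
The network is *$(\delta,h,\Lambda)$-nested* if, for some hierarchy of depth $h$, the sum of $\mu_iW_{ij}$ over undominated pairs is at most $\delta$.

**Motivating examples.**

- **Stars.** In the model of [1], with rewards rescaled, the hub has reward weight $1/2$ and its state is every other agent's field. This network is $(0,1,4)$-nested.
- **Dense networks.** If $w$ is uniform and $W_{ij}\le\Lambda/n$, take $\mu=w$ and $\kappa=\Lambda$. The network is $(0,1,\Lambda)$-nested.
- **Wireless networks.** Place agents anywhere in the plane, let $w$ be uniform, and let each agent average over all agents within distance 1. For every integer $b\ge1$, the network is $(5/b,2,b^3)$-nested with $\kappa=25$ (Appendix E).
- **Infrastructure networks.** Trees and planar graphs, with any degrees and weights, are covered by Lemma 4.3.

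**Capturing heterogeneity.** Every $P_i$, $r_i$ and $\phi_{ij}$ may be different. The model also contains all networked MDPs of maximum degree $d$. Take $W_{ij}=1/d$, let $\phi_{ij}$ be the indicator vector of the neighbor's position and of $z_j$, and interpolate multilinearly. This gives $m=d|\mathcal Z|$ and $L=d$.

## 3 Algorithmic Approach: Nested Subsampled Value Iteration

### 3.1 Overview of approach

A uniform sample of agents almost never contains a small hub together with its followers. We therefore sample a few groups, then a few subgroups of each, and so on.

**Offline planning.** We represent value functions as averages of functions of such samples. Domination lets us estimate fields from the samples, which handles the expectation in the Bellman operator. For the maximum, we compute a near-optimal action of each sampled agent from a somewhat larger sample. The maximized function is then of the same form, and the recursion can continue.

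**Online execution.** Each agent reads the shared samples of the $h$ groups above it and runs the same maximization. Members of a group read the same sample, so they make the same choice at that group.

### 3.2 Algorithm description

Fix $\mu$ and a hierarchy of depth $h$. For a child $c$ of a group $g$, let $p_c=\mu(c)/\mu(g)$.

**Definition 3.1 (Samples and statistics).** A sample from a leaf is its agent. For any other group $g$, an *entry* is obtained by drawing a child $c$ with probability $p_c$ and then a $K$-sample from $c$. A *$(B,K)$-sample* is a list of $B$ independent entries. A *$K$-sample* is a $(K,K)$-sample.

Thus a sample $\xi$ is a tree whose leaf positions carry agents, possibly with repetition. For a labeling $b$ of the agents, $b_\xi$ lists the labels at these positions. A *kernel* $f$ maps labeled samples to $[0,1]$, and its *statistic* is $F(b)=\mathbb E_\xi f(\xi,b_\xi)$. If a repeated agent is given conflicting labels, the first one is used.

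**Splitting.** A $(K+D)$-sample contains a $K$-sample $\xi$ together with a $D$-sample from each non-leaf group that $\xi$ visits. To obtain $\xi$, keep the first $K$ branches at each node. For a visited group, take the other $D$ branches at the first node of $\xi$ carrying that group, and trim them to a $D$-sample. Given $\xi$, these extra samples are independent. Likewise, a $(B,K+D)$-sample from $g$ splits into a $(B,K)$-sample and $D$-samples from the visited groups strictly below $g$.

In Algorithm 1, $\omega=(\omega_g)$ is a family of independent $K'$-samples, one from each non-leaf group, with $K'$ as in Lemma 4.1. Ties and partitions are resolved by fixed rules.

**Algorithm 1: `LOCAL-MAX`$(g,f,\theta;\omega)$**

*Input:* a group $g$ of height $\ell$, an accuracy $\theta$, and a kernel $f$ on action-labeled $(B,K)$-samples from $g$, where $B=K^{h-\ell+1}$. Such samples have at most $N=K^h$ leaf positions.

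1. If $\ell=0$, return an action that maximizes $f$.
2. Let $\eta=\theta/(8B^2)$. Partition the children of $g$ into $T\le2/\eta+1$ *chunks* $C_1,\dots,C_T$. Each is a single child or has $p(C_t)\le\eta$. Set
$$M=\lceil32B^2N\ln(2|\mathcal A|)/\theta^2\rceil,\qquad J=\lceil32TMN\ln(2|\mathcal A|)/\theta^2\rceil .$$
3. From disjoint parts of $\omega_g$, read $(B,K)$-samples $\zeta_{t,j}$ for $t\le T$, $j\le M$ (*templates*), and $\xi_1,\dots,\xi_J$ (*tests*). By splitting, attach to $\xi_j$ an independent copy $\omega^j$ of the samples needed by the groups it visits below $g$.
4. A *guess* $\alpha$ puts an action at each leaf position of each template. Let $c\in C_t$. A $(BK,K)$-sample $\chi$ from $c$ consists of $B$ independent $K$-samples $\chi^1,\dots,\chi^B$; if $c$ is a leaf, they all equal $c$. Form $\zeta[u,\chi]$ by replacing entry $v$ of $\zeta$ with $(c,\chi^v)$, for $v=u$ and for every $v$ whose child is already $c$. Let $n_c(\cdot)$ count entries with child $c$, and define
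$$f_c^\alpha(\chi,b)=\frac1{MB}\sum_{j=1}^M\sum_{u=1}^B\frac{f\big(\zeta_{t,j}[u,\chi],\,(b,\alpha)\big)}{n_c(\zeta_{t,j}[u,\chi])}. \tag{1}$$
Here replaced entries take their labels from $b$ and the others from $\alpha$.
5. Let $a^\alpha(\omega)$ be the joint action that equals `LOCAL-MAX`$(c,f_c^\alpha,\theta/(4B);\omega)$ on each child $c$.
6. Choose $\hat\alpha$ to maximize $\frac1J\sum_jf\big(\xi_j,a^\alpha(\omega^j)_{\xi_j}\big)$. Return $a^{\hat\alpha}(\omega)$.

An agent evaluates this recursion only at the coordinates it needs: its own and those in the tests.

For target accuracy $\epsilon$ and failure probability $\rho$, both in $(0,1)$, set
$$\beta=\frac{(1-\gamma)\epsilon}{8\kappa},\quad H=\Big\lceil\frac{\ln(1/\beta)}{1-\gamma}\Big\rceil,\quad\lambda=1+\kappa mL,\quad\delta=\frac{\beta}{2\lambda^{H+1}},\quad q=\lceil1/\delta\rceil,\quad\theta=\frac\beta{2H}. \tag{2}$$
Let $N_0=\big\lceil2\delta^{-2}\ln\big(2^{|\mathcal S|+1}|\mathcal Z|(q+1)^m/(\rho\delta)\big)\big\rceil$.

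**Algorithm 2: `NESTED-MFQ`: Learning**

1. Replace $r_i$ by $r_iw_i/(\kappa\mu_i)$ and $w$ by $\mu$. This divides all values by $\kappa$. Obtain $\hat W$ from $W$ by zeroing undominated entries.
2. Call the simulator $N_0$ times for each $i$, $z_i$ and $x\in\{0,1/q,\dots,1\}^m$. Let $\hat r_i$ and $\hat P_i$ interpolate the rewards and empirical laws multilinearly.
3. Let $u_0=0$ and $K_0=2$. For $t=1,\dots,H$, put $K=K_{t-1}$ and $D=\lceil(K^hqmh\Lambda/\theta)^2\rceil$, and define two kernels.

   *Expectation step.* Split a $\mathcal Z$-labeled $(K+D)$-sample from the root into $\xi$ and extra samples. The first leaves of the $D$ extra entries of a group $g$ are independent agents $j_{g,1},\dots,j_{g,D}$ with law $\mu(\cdot\mid g)$. For $i$ in $\xi$, let $\tilde x_i$ be the following vector, clipped to $[0,1]^m$, where $g$ ranges over non-leaf groups:
$$\hat W_{ii}\phi_{ii}(z_i,z_i)+\sum_{g\ni i}\frac1D\sum_{j=j_{g,1},\dots,j_{g,D}}\mathbf 1\{i\wedge j=g\}\frac{\hat W_{ij}\mu(g)}{\mu_j}\phi_{ij}(z_i,z_j). \tag{3}$$
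With $i_1$ the first agent of $\xi$, set
$$f_t=(1-\gamma)\hat r_{i_1}(z_{i_1},\tilde x_{i_1})+\gamma\,\mathbb E\,u_{t-1}(\xi,s'_\xi),$$
where $s_i'\sim\hat P_i(\cdot\mid z_i,\tilde x_i)$ independently for the distinct agents of $\xi$.

   *Maximization step.* Let $a^t(s,\omega)$ be the output of `LOCAL-MAX` at the root, with accuracy $\theta$, on $f_t$ with the states fixed to $s$. Let $K'$ be the branching it needs, and put $K_t=K+D+K'$. Split an $\mathcal S$-labeled $K_t$-sample into a $(K+D)$-sample $\xi$ and extra samples $\omega$. Set $u_t=f_t\big(\xi,(s,a^t(s,\omega))_\xi\big)$.
4. Return the kernels as subroutines that call the tables of step 2.

**Algorithm 3: `NESTED-MFQ`: Execution**

At each step, draw a fresh $\omega$ from the shared string. Agent $i$ reads the states of
$$\Delta_i=\{i\}\cup\bigcup_{g\ni i}\{\text{agents in }\omega_g\}$$
and plays $a_i^H(s,\omega)$.

## 4 Theoretical Guarantees and Analysis Approach

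The first lemma shows that these algorithms use only the states available to them, and that little is lost in the maximization.

**Lemma 4.1 (Local maximization).** *For $K\ge2$ and $\theta\in(0,1)$, there is $K'\le(K\ln(2|\mathcal A|)/\theta)^{O(h^2)}$ such that the following holds. Let $f$ be any kernel on action-labeled $K$-samples from the root, with statistic $F$. The output $a$ of `LOCAL-MAX` satisfies*
$$\mathbb E_\omega F(a)\ge\max F-\theta .$$
*Each $a_i$ is computed from $(\omega_g)_{g\ni i}$ and $|\mathcal A|^{O(hK')}$ evaluations of $f$, all at samples whose agents lie in $\Delta_i$.*

We prove this in Appendix B. Applying it at each Bellman iteration gives our main guarantee, proved in Appendices C and D.

**Theorem 4.2.** *With the parameters (2), suppose the network is $(\delta,h,\Lambda)$-nested for a given $\kappa$-influence vector and hierarchy. With probability at least $1-\rho$, `NESTED-MFQ` returns an $\epsilon$-optimal $k$-sample policy, where*
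$$k=\Big(\frac{\lambda\Lambda\ln(2|\mathcal A|)}{\beta}\Big)^{(2h)^{O(H)}}.$$
*Learning uses $|\mathcal Z|(q+1)^mN_0$ simulator calls per agent. Execution uses $|\mathcal Z|^{k^{O(1)}}$ arithmetic operations and table look-ups per agent and step.*

Small treedepth produces the required hierarchy, whatever the weights are.

**Lemma 4.3.** *Let a network with $\kappa$-influence vector $\mu$ live on $G$. Suppose $\mu(X)\le\tau\in(0,1)$ and $G-X$ has treedepth at most $h$, where $h\ge1$. Then the network is $(2(1+\kappa)\tau,\;h+1,\;\kappa h/\tau)$-nested.*

**Corollary 4.4.** *Fix $\epsilon,\rho,\gamma,m,L,|\mathcal S|,|\mathcal A|$ and an excluded minor. For every model on a graph without that minor, an $\epsilon$-optimal $O(1)$-sample policy can be learned with probability at least $1-\rho$, in polynomial time and with $O(n)$ simulator calls.*

Both are proved in Appendix E. The next theorem, proved in Appendix F, shows that fragility is also necessary.

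**Theorem 4.5 (Characterization).** *Every fragile class is samplable. Conversely, suppose that for some $t$ no graph in a class contains a subdivision of the complete graph on $t$ vertices. If the class is samplable, then it is fragile. The converse uses only models with $\gamma=1/2$, $m=L=1$, two actions, and a state space whose size depends only on $t$.*

**Remark 4.6 (Size of the bounds).** Given $m$ and $L$, the bound on $k$ does not involve $|\mathcal S|$ and is polylogarithmic in $|\mathcal A|$. With all other parameters fixed, the number of simulator calls is polynomial in $1/\epsilon$, but $k$ is much larger. We obtain $\log k\le\mathrm{poly}(1/\epsilon)$ for the first three motivating examples, and $\log k\le(1/\epsilon)^{O(\log(1/\epsilon))}$ for planar networks.

**Remark 4.7 (Samples must be shared).** In [1], agents draw their samples independently. Appendix G gives a fixed star model on which every such rule has a constant optimality gap for all $k\le n/4$. The $\tilde O(1/\sqrt k)$ guarantee stated there therefore cannot hold for that execution rule.

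## 5 Conclusion and Future Works

Subsampling extends from the star to all fragile graph classes, with arbitrary degrees, heterogeneous agents and strong interactions. Among classes that exclude a topological minor, it extends no further.

**Limitations and future work.** Our sample size is far too large for practical use, and we do not know whether $k=\mathrm{poly}(1/\epsilon)$ is possible on trees. We also do not know whether the converse holds for classes containing subdivisions of arbitrarily large cliques. Finally, the algorithm needs a known network and a simulator.

## References

1. E. Anand, I. Karmarkar, G. Qu. Mean-field sampling for cooperative multi-agent reinforcement learning. NeurIPS, 2025. arXiv:2412.00661.
2. E. Anand, R. Hoffmann, S. Liaw, A. Wierman. Graphon mean-field subsampling for cooperative heterogeneous multi-agent reinforcement learning. arXiv:2602.16196.
3. E. Anand, I. Karmarkar. Learning approximate Nash equilibria in cooperative multi-agent reinforcement learning via mean-field subsampling. arXiv:2603.03759.
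4. G. Qu, A. Wierman, N. Li. Scalable reinforcement learning of localized policies for multi-agent networked systems. L4DC, 2020.
5. Y. Zhang, G. Qu, P. Xu, Y. Lin, Z. Chen, A. Wierman. Global convergence of localized policy iteration in networked multi-agent reinforcement learning. POMACS, 2023.
6. C. Fabian, K. Cui, H. Koeppl. Learning mean field control on sparse graphs. arXiv:2501.17079.
7. T. Schmidt, K. Cui. Mean-field control on sparse graphs: from local limits to GNNs via neighborhood distributions. arXiv:2601.21477.
8. J. Jackson, D. Lacker. Approximately optimal distributed stochastic controls beyond the mean field setting. arXiv:2301.02901.
9. B. Baker. Approximation algorithms for NP-complete problems on planar graphs. JACM, 1994.
10. S. Arora, D. Karger, M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. JCSS, 1999.
11. O. Goldreich, S. Goldwasser, D. Ron. Property testing and its connection to learning and approximation. JACM, 1998.
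12. M. Romero, M. Wrochna, S. Živný. Treewidth-pliability and PTAS for Max-CSPs. SODA, 2021.
13. Z. Dvořák. Sublinear separators, fragility and subexponential expansion. European J. Combin., 2016.
14. M. Kearns, Y. Mansour, A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. Machine Learning, 2002.
15. T. Hutchcroft, O. Rospuskova, O. Tamuz. Local coordination and the geometry of social networks. arXiv:2602.12571.
16. M. Grohe, S. Kreutzer, S. Siebertz. Deciding first-order properties of nowhere dense graphs. JACM, 2017.
17. Z. Dvořák, J.-S. Sereni. On fractional fragility rates of graph classes. arXiv:1907.12634.
18. J. Kleinberg, É. Tardos. Approximation algorithms for classification problems with pairwise relationships. JACM, 2002.
19. W. Mader. Homomorphieeigenschaften und mittlere Kantendichte von Graphen. Math. Ann., 1967.
20. E. Demaine, M. Hajiaghayi, K. Kawarabayashi. Algorithmic graph minor theory: decomposition, approximation, and coloring. FOCS, 2005.
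21. S. Arnborg, J. Lagergren, D. Seese. Easy problems for tree-decomposable graphs. J. Algorithms, 1991.

## A Mathematical Background

**Outline of the appendices.** Appendix B analyzes `LOCAL-MAX`. Appendix C bounds the model error, and Appendix D completes the proof of Theorem 4.2. Appendix E constructs hierarchies, Appendix F proves the converse, and Appendix G treats independent samples.

We use the following known facts.

**Fact A.1 (Hoeffding's maximal inequality).** If each of $Y_1,\dots,Y_R$ is an average of $M$ independent $[0,1]$ variables, then $\mathbb E\max_r|Y_r-\mathbb EY_r|\le\sqrt{\ln(2R)/(2M)}$.

**Fact A.2 [18].** Distributions $p_1,\dots,p_n$ on a finite set have a coupling $(I_1,\dots,I_n)$ with $\Pr[I_i\ne I_j]\le2\,\mathrm{TV}(p_i,p_j)$ for all $i,j$.

**Fact A.3 [19].** Graphs with no subdivision of the $t$-clique have average degree at most some integer $d(t)$. Repeatedly removing a vertex of minimum degree orients them with out-degrees at most $d(t)$.

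**Fact A.4 [17, Lemma 5, Theorem 28, Corollary 32].** Every class of bounded treewidth is fragile. Planar graphs are fragile with $h=O(\tau^{-3}\log(2/\tau))$.

**Fact A.5 [20].** Fix an excluded minor and $b\ge2$. The vertices of a graph without that minor can be partitioned, in polynomial time, into $b$ parts such that deleting any one part leaves bounded treewidth.

**Fact A.6 [21].** On graphs of bounded treewidth, a minimum-weight vertex set with a fixed monadic second-order property can be found in polynomial time.

## B Proof of the Local Maximization Lemma

We show by induction on the height that `LOCAL-MAX`$(g,f,\theta)$ loses at most $\theta$ in expectation. At a leaf it is exact, so let $g$ have positive height.

The chunks exist. Make each child with $p_c>\eta/2$ its own chunk, and group the others greedily until the mass exceeds $\eta/2$. All chunks but one then have mass above $\eta/2$.

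**Step 1: A hybrid sequence.** Given the templates and a guess $\alpha$, the children use independent parts of $\omega$. So $a^\alpha(\omega)$ has a product law over the children. The factor of a child in $C_t$ depends only on the labeled templates with index $t$. We extend functions of actions to laws by taking expectations, and write $\Phi(\alpha)=\mathbb E_\omega F(a^\alpha(\omega))$ with the templates held fixed.

For the analysis, we build a random guess. Let $\sigma^0$ be the point mass at a maximizer of $F$. Given the product law $\sigma^{t-1}$, reveal $\zeta_{t,1},\dots,\zeta_{t,M}$ and label each by an independent draw from $\sigma^{t-1}$. Obtain $\sigma^t$ by replacing the factor of each $c\in C_t$ with the law of its recursive output. The completed guess has $\Phi(\alpha)=F(\sigma^T)$.

**Step 2: Changing one child.** Condition on the stages before $t$ and fix $c\in C_t$. For a joint action $b$ on $c$, let
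$$\hat\Psi_c(b)=\mathbb E_\chi f_c^\alpha(\chi,b_\chi),$$
and let $\Psi_c(b)$ be its mean over the labeled templates of stage $t$. We claim that
$$F(\sigma^{t-1}\text{ with }c\text{ playing }b)=\text{const}+Bp_c\,\Psi_c(b). \tag{4}$$
Samples $\xi$ with $n_c(\xi)=0$ contribute a term independent of $b$. For the others, write
$$1=\sum_{u=1}^B\frac{\mathbf 1\{\text{entry }u\text{ has child }c\}}{n_c(\xi)}.$$
Entry $u$ has child $c$ with probability $p_c$. Given this event, $\xi$ has the law of $\zeta[u,\chi]$. Comparing with (1) proves (4).

For a fixed $\chi$ and each of its at most $|\mathcal A|^N$ labelings, (1) is an average of $M$ independent $[0,1]$ variables. Move the maximum over $b$ inside $\mathbb E_\chi$ and apply Fact A.1:
$$\mathbb E\max_b|\hat\Psi_c(b)-\Psi_c(b)|\le\sqrt{\frac{N\ln(2|\mathcal A|)}{2M}}\le\frac\theta{8B}.$$
This bound does not depend on the size of $c$. By induction, $\hat\Psi_c(\sigma_c^t)\ge\max\hat\Psi_c-\theta/(4B)$. Hence
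$$\mathbb E\big[\Psi_c(\sigma_c^t)-\Psi_c(\sigma_c^{t-1})\big]\ge-\frac\theta{2B}. \tag{5}$$

**Step 3: Changing a chunk.** We claim that
$$F(\sigma^t)-F(\sigma^{t-1})\ge\sum_{c\in C_t}Bp_c\big[\Psi_c(\sigma_c^t)-\Psi_c(\sigma_c^{t-1})\big]-2B^2\eta\,p(C_t). \tag{6}$$
For a single child this follows from (4). Otherwise $p(C_t)\le\eta$. Draw the old and new actions independently, and suppose $\xi$ visits $e$ distinct children of $C_t$. Compare the change in $f$ when all children switch with the sum of the changes when each switches alone. They agree if $e\le1$, and otherwise differ by at most $e+1\le3\binom e2$. Since $\mathbb E\binom e2\le\binom B2p(C_t)^2$, (6) follows from (4).

Summing (6) over $t$ and using (5) gives
$$\mathbb E\max_\alpha\Phi(\alpha)\ge\mathbb EF(\sigma^T)\ge\max F-\frac\theta2-\frac\theta4 .$$

**Step 4: Choosing the guess.** Given the templates, the score of $\alpha$ is an average of $J$ independent $[0,1]$ variables with mean $\Phi(\alpha)$. There are $|\mathcal A|^{TMN}$ guesses, so by Fact A.1 the expected largest error is at most $\theta/8$. Choosing $\hat\alpha$ therefore loses at most $\theta/4$. The actual samples of the lower groups are independent of the templates and tests, so the output has expected value $\mathbb E\Phi(\hat\alpha)\ge\max F-\theta$.

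**Step 5: Locality and size.** Locality also follows by induction. An evaluation of $f_c^\alpha$ at $\chi$ evaluates $f$ only on agents of $\chi$ and of the templates. The scores thus involve only agents in $\omega_g$. The final call for agent $i$ adds only $i$ and the samples of the lower groups containing it.

At height $\ell$, branching $K'_\ell=\max\{B(TM+J),\,K+K'_{\ell-1}\}$ suffices, where $K'_0=0$ and $T$ is replaced by its upper bound. Larger samples can be trimmed. Throughout, $B\le N$ and the accuracy is at least $\theta/(4N)^h$. The numbers $T,M,J$ are polynomial in $N$, $\ln(2|\mathcal A|)$ and the inverse accuracy. This gives the bound on $K'=K'_h$.

Each level makes at most $|\mathcal A|^{TMN}JN+1$ recursive calls for single coordinates, and (1) costs $MB$ evaluations. Since $TMN\le J\le K'$, the total is $|\mathcal A|^{O(hK')}$. ∎

## C Proof of the Lipschitz-Continuity Bound

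After step 1 of Algorithm 2 we have $w=\mu$. Let $V_0=0$, and define
$$Q_t=(1-\gamma)r+\gamma PV_{t-1},\qquad V_t=\max_aQ_t .$$
Define $\hat Q_t,\hat V_t$ in the same way for the model $(\hat W,\hat P,\hat r)$, whose fields we denote by $\hat x_i$. Let $d_\mu(s,\tilde s)=\sum_i\mu_i\mathbf 1\{s_i\ne\tilde s_i\}$.

**Lemma C.1.** *$V_t$ is $\lambda^t$-Lipschitz with respect to $d_\mu$.*

*Proof.* Play the same joint action at $s$ and $\tilde s$. The rewards of agent $i$, and its transition laws in $\mathrm{TV}$, differ by at most
$$\mathbf 1\{s_i\ne\tilde s_i\}+mL\sum_jW_{ij}\mathbf 1\{s_j\ne\tilde s_j\}.$$
Since $\mu W\le\kappa\mu$, the $\mu$-average of this is at most $\lambda d_\mu(s,\tilde s)$. Couple each agent's next states optimally. By induction, the Lipschitz constant of $V_t$ is at most $(1-\gamma)\lambda+\gamma\lambda\cdot\lambda^{t-1}\le\lambda^t$. ∎

**Lemma C.2.** *With probability at least $1-\rho$, $\|Q_H-\hat Q_H\|_\infty\le\beta$.*

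*Proof.* Call an agent *bad* if one of its empirical laws is more than $\delta/2$ from the truth in $\mathrm{TV}$. By Hoeffding's inequality and a union bound, this has probability at most
$$|\mathcal Z|(q+1)^m\,2^{|\mathcal S|}e^{-N_0\delta^2/2}\le\rho\delta/2 .$$
By Markov's inequality, the bad agents have weight at most $\delta/2$ with probability at least $1-\rho$. Assume this event.

Let $e_i$ be the largest difference, over $z$, between agent $i$'s rewards or transition laws in the two models. There are three contributions to $\sum_i\mu_ie_i$. Estimation contributes at most $\delta$, interpolation at most $mL\delta$, and dropping undominated pairs at most $mL\delta$. So $\sum_i\mu_ie_i\le2\lambda\delta$.

Couple the two models agent by agent and apply Lemma C.1 to the true $V_{t-1}$:
$$\|Q_t-\hat Q_t\|_\infty\le2\lambda\delta\cdot\lambda^{t-1}+\|V_{t-1}-\hat V_{t-1}\|_\infty .$$
Maximizing over actions does not increase the sup-norm error. As $\lambda\ge2$, summing over $t\le H$ gives at most $2\lambda^{H+1}\delta=\beta$. ∎

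These estimates do not involve $h$. We may therefore choose $\delta$ first and the hierarchy afterwards.

## D Using the Performance Difference Lemma

Let $F_t$ and $U_t$ be the statistics of $f_t$ and $u_t$.

**Lemma D.1.** *$\|F_H-\hat Q_H\|_\infty\le\beta$.*

*Proof.* Fix $z$ and condition on $\xi$ in the expectation step. Each $j\ne i$ has exactly one lowest common ancestor with $i$, so (3) is unbiased for $\hat x_i(z)$. By domination, every summand in its $h$ averages lies in $[0,\Lambda]^m$. Clipping cannot increase the error, so
$$\mathbb E\|\tilde x_i-\hat x_i(z)\|_1\le mh\Lambda/\sqrt D .$$
The interpolants are $q$-Lipschitz, and $\xi$ has at most $K^h$ agents. Total variation is subadditive over products. Replacing every $\tilde x_i$ by $\hat x_i(z)$ thus changes the mean of $f_t$ by at most $K^hqmh\Lambda/\sqrt D\le\theta$. Since $i_1\sim\mu$, the mean after this replacement is $(1-\gamma)\hat r+\gamma\hat PU_{t-1}$. Hence
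$$\|F_t-\hat Q_t\|_\infty\le\theta+\|U_{t-1}-\hat V_{t-1}\|_\infty .$$

By the locality in Lemma 4.1, $u_t$ depends only on the states in its sample, so it is a kernel. By splitting, $U_t(s)=\mathbb E_\omega F_t(s,a^t(s,\omega))$. This lies within $\theta$ of $\max_aF_t(s,a)$, so
$$\|U_t-\hat V_t\|_\infty\le\theta+\|F_t-\hat Q_t\|_\infty .$$
Induction gives a total error of at most $2H\theta=\beta$. ∎

**Proof of Theorem 4.2.** Let $Q^*=(1-\gamma)r+\gamma PV^*$. By contraction, $\|Q^*-Q_H\|_\infty\le\gamma^H\le\beta$. Lemmas C.2 and D.1 give $\|Q^*-F_H\|_\infty\le3\beta$. By Lemma 4.1, the action of Algorithm 3 satisfies
$$\mathbb E\,Q^*(s,a)\ge V^*(s)-7\beta\qquad\text{for every }s .$$
Since $\omega$ is fresh at each step, the policy $\pi$ is stationary, and the performance difference identity reads
$$V^*(s)-V^\pi(s)=V^*(s)-\mathbb E\,Q^*(s,a)+\gamma\,\mathbb E\big[V^*(s')-V^\pi(s')\big].$$
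Thus $V^*-V^\pi\le7\beta/(1-\gamma)\le\epsilon/\kappa$. Undoing the rescaling gives $\epsilon$-optimality.

For the size, let $Y=2qm\Lambda\ln(2|\mathcal A|)/\theta$. The choice of $D$ and Lemma 4.1 give $K_t\le(K_{t-1}Y)^{O(h^3)}$. By (2), $Y\le(\lambda\Lambda\ln(2|\mathcal A|)/\beta)^{O(H)}$. So $|\Delta_i|\le1+hK_H^h\le k$.

One evaluation of $f_t$ uses at most $|\mathcal S|^k$ evaluations of $u_{t-1}$. One evaluation of $u_t$, or of $a_i^t$, uses $|\mathcal A|^{k^{O(1)}}$ evaluations of $f_t$. Multiplying over the $H\le k$ iterations gives the running time. ∎

## E Constructing Hierarchies

**Proof of Lemma 4.3.** Take a forest witnessing the treedepth of $G-X$. For each of its vertices $u$, let the group $g_u$ consist of $u$ and its descendants. Arrange these groups as in the forest, below a common root. Attach the leaf $u$ to $g_u$, and attach the agents of $X$ to the root. Subdivide the edges to the leaves so that all have depth $h+1$.

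Call $u\notin X$ *weak* if $\mu_u<(\tau/h)\mu(g_u)$. Each agent lies in at most $h$ of the groups $g_u$, so the weak agents have weight at most $\tau$. Let $X'$ consist of $X$ and the weak agents. Pairs with $i\in X'$ carry mass at most $2\tau$. Pairs with $j\in X'$ carry mass at most $2\kappa\tau$, because $\mu W\le\kappa\mu$.

Diagonal pairs are always dominated. Any other edge outside $X'$ joins an ancestor $u$ to a descendant $v$. Then $u\wedge v=g_u$ and $\mu(g_u)\le h\mu_u/\tau$, so
$$W_{vu}\le1\le\frac h\tau\,\frac{\mu_u}{\mu(g_u)},\qquad W_{uv}\le\frac{\kappa\mu_v}{\mu_u}\le\frac{\kappa h}\tau\,\frac{\mu_v}{\mu(g_u)}.$$
Both directions are dominated. ∎

**Proof of Corollary 4.4.** Compute a 2-influence vector by solving a linear system, and put $\tau=\delta/6$. Apply Fact A.5 with $b=\lceil2/\tau\rceil$ and delete the lightest part. By Fact A.4, deleting further weight at most $\tau/2$ leaves treedepth at most a constant $h$.

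A graph has treedepth at most $h$ exactly when each component has a vertex whose removal leaves that component with treedepth at most $h-1$. The property is therefore monadic second-order, and Fact A.6 finds the deletion. The same recursion finds the forest in time $n^{O(h)}$. Now apply Lemma 4.3 and Theorem 4.2. ∎

**The wireless example.** Tile the plane by half-open square cells of side $1/2$. An agent in a cell of $\nu$ agents has $W_{ij}\le1/\nu$. A unit disk meets at most 25 cells, so the column sums of $W$ are at most 25. Hence the uniform vector is a 25-influence vector.

Group the cells into $b\times b$ blocks with a random shift. Each interacting pair is separated with probability at most $4/b$, so some shift separates mass at most $4/b$. Use its nonempty blocks as groups. In a block $g$, cells with fewer than $|g|/b^3$ agents hold at most a $1/b$ fraction of the agents. Every other agent of $g$ has $W_{ij}\le b^3/|g|=b^3\mu_j/\mu(g)$. The undominated mass is at most $5/b$.

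## F Proof of the Characterization

The first lemma turns a good sampling policy into a partition with small diameters.

**Lemma F.1.** *Let $G$ be oriented with out-degrees at most $d$, and let $w$ be a probability vector. There is a model on $G$ with $\gamma=1/2$, $m=L=1$, $|\mathcal A|=2$ and $|\mathcal S|=2^d+1$ that has the following property. If it has an $\epsilon$-optimal $k$-sample policy, then there is a set $X$ with $w(X)\le6d\sqrt\epsilon$ such that vertices in the same component of $G-X$ are within distance $(2dk+1)^2$ in $G$.*

*Proof.* Actions are signs. The state of $i$ is either $\bot$ or a list of signs $s_i(j)$, one for each arc $i\to j$, padded with $+1$ to length $d$. Every agent moves to $\bot$ after one step. On arcs, set $W_{ij}=1/d$ and
$$\phi_{ij}=\mathbf 1\{s_i\ne\bot,\ a_ia_j\ne s_i(j)\}.$$
Let $r_i=1-x_i$. For $y\in\{\pm1\}^n$, start from $s_i(j)=y_iy_j$. The action $a=y$ gives $V^*=1$.

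Take $y$ uniformly at random. Let $c_i(y)=a_i(y)y_i$, where $a_i$ is the policy's first action, and let $e_{ij}=\Pr_y[c_i\ne c_j]$. By averaging, we can fix the random string so that
$$\sum_{i,j}w_iW_{ij}e_{ij}\le2\epsilon .$$

Now $a_i$ is computed by a decision tree that reads at most $dk$ edge signs. It is thus a polynomial of degree at most $dk$ in those signs. So $c_i$ is a linear combination of characters
$$\prod_{v\in I}y_v=y_i\prod_{uv\in E'}y_uy_v,\qquad E'\subseteq E(G),\quad|E'|\le dk .$$
Each such $I$ has at most $2dk+1$ elements. The component of $i$ in $([n],E')$ contains an odd number of them, so one is within distance $dk$ of $i$.

By Parseval's identity, the squared Fourier coefficients $p_i(I)=\hat c_i(I)^2$ form a distribution on these sets. By Cauchy–Schwarz,
$$\mathrm{TV}(p_i,p_j)\le\tfrac12\|c_i-c_j\|_2\,\|c_i+c_j\|_2\le2\sqrt{e_{ij}} .$$
Couple $I_i\sim p_i$ by Fact A.2, and let $X$ be the set of tails of arcs with $I_i\ne I_j$. Then
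$$\mathbb E\,w(X)\le4d\sum_{i,j}w_iW_{ij}\sqrt{e_{ij}}\le4d\sqrt{2\epsilon}\le6d\sqrt\epsilon .$$
Fix an outcome that meets this bound.

All vertices in a component of $G-X$ have the same set $I$. Assign each to an element of $I$ within distance $dk$. Adjacent vertices receive elements at distance at most $2dk+1$. By connectivity, any two assigned elements are linked by at most $|I|-1$ such steps. Any two vertices of the component are therefore within distance $2dk+2dk(2dk+1)<(2dk+1)^2$. ∎

Small diameter alone does not bound treedepth, since one hub can make a long path have diameter 2. The next lemma repeats the partition and shows that the repetition ends.

**Lemma F.2.** *Let a class contain no subdivision of the $t$-clique. Suppose that for each $\tau>0$ there is an $R(\tau)$ with the following property. In any induced subgraph $G'$ of a member, with any vertex weights, one can delete at most a $\tau$ fraction of the weight so that vertices in the same remaining component are within distance $R(\tau)$ in $G'$. Then the class is fragile.*

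*Proof.* Fix $G$, its weights and $\tau$. Put $R_j=R(\tau2^{-j})$.

**Step 1: The decomposition.** We proceed in rounds on disjoint vertex sets, starting from $B_1=V(G)$. In round $j$, apply the hypothesis to each current $G[B_j]$ with parameter $\tau2^{-j}$, and put the deleted vertices in $X$. A set of weight zero is deleted entirely. In total, $X$ has weight at most $\tau$.

In each remaining component $C_j$, choose a vertex $v_j$. Fix paths in $G[B_j]$, of length at most $R_j$, from $v_j$ to all vertices of $C_j$. The component lies in a unique chain $C_1\supseteq\dots\supseteq C_j$. For $i<j$, let $\Pi_{ij}$ be the path from $v_i$ to $v_j$ fixed in round $i$. Set
$$Y_j=C_j\cap\Big(\{v_j\}\cup\bigcup_{i<j}\Pi_{ij}\Big),\qquad B_{j+1}=C_j\setminus Y_j .$$

Place $Y_j$ on a path, and hang below it the forests built from the later components inside $C_j$. Every edge of $G-X$ inside $C_j$ meets $Y_j$ or lies inside one of those components. So this forest witnesses the treedepth of $G-X$. Since $|Y_j|\le1+\sum_{i<j}R_i$, it remains to bound the lengths of the chains uniformly over the class.

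**Step 2: Long chains give an infinite ladder.** A chain gives a *ladder*: distinct vertices $v_1,v_2,\dots$ and paths $\Pi_{ij}$ from $v_i$ to $v_j$, of length at most $R_i$, such that
$$\Pi_{ij}\cap\Pi_{i'j'}=\emptyset\qquad\text{whenever }i<j<i'<j'. \tag{7}$$
Indeed, $\Pi_{i'j'}\subseteq B_{i'}\subseteq B_{j+1}$, and $B_{j+1}$ avoids $\Pi_{ij}$.

There are finitely many ladders of each length, up to isomorphism. If chain lengths were unbounded, König's lemma would give an infinite ladder, each initial part of which is a subgraph of a member of the class. Every vertex of this ladder lies on some path. So (7) implies:

(∗) Any finite vertex set is avoided by all $\Pi_{ij}$ with $i$ large enough.

**Step 3: An infinite ladder contains a subdivided clique.** Call $u$ a *center* if it has infinitely many paths, disjoint apart from $u$, that end at distinct vertices $v_j$. We call these its legs.

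Fix $i$. In $\bigcup_{j>i}\Pi_{ij}$, take a breadth-first tree from $v_i$ and keep only its paths to the vertices $v_j$ with $j>i$. This tree is infinite and has depth at most $R_i$. Some vertex therefore has infinitely many children, and it is a center. By (∗), there are centers outside any finite set. Choose distinct centers $u_1,\dots,u_t$.

We join them one pair at a time. Let $Y$ be the finite set consisting of these centers and the paths already built. All but finitely many legs of a center meet $Y$ only in that center. Choose such a leg from $u_a$ to some $v_j$, and one from $u_b$ to some $v_{j'}$, with $j'>j$ and $j$ so large that $\Pi_{jj'}$ avoids $Y$. The union of these three paths contains a path from $u_a$ to $u_b$ whose interior avoids $Y$.

We obtain a subdivision of the $t$-clique in an initial part of the ladder, which is a contradiction. ∎

**Proof of Theorem 4.5.** For a fragile class, apply Lemma 4.3 with $\kappa=2$ and $\tau=\delta/6$, and then Theorem 4.2.

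Conversely, let the class be samplable, and take $d=d(t)$ from Fact A.3. Given $\tau\in(0,1)$, put $\epsilon=(\tau/(6d))^2$. Let $k$ be the sample size for this $\epsilon$ and the parameters of Lemma F.1. For a weighted induced subgraph $G'$ of a member $G$, apply that lemma to $(V(G),E(G'))$ with zero weight outside $G'$. The resulting model lives on $G$, so it has an $\epsilon$-optimal $k$-sample policy. The hypothesis of Lemma F.2 thus holds with $R(\tau)=(2dk+1)^2$, and the class is fragile. ∎

## G Independent Samples Do Not Suffice

Consider the following instance of the model of [1]. Each of $n$ local agents starts with a bit $b_i$, chooses a bit $a_i$, and moves to state $(b_i,a_i)$. The hub chooses a bit, which becomes its state $s_g$. At time 1, agent $i$ earns
$$\mathbf 1\{a_i=s_g\}+\mathbf 1\{b_i=s_g\}$$
and then enters an absorbing state. There are no other rewards. In the optimal policy, everyone plays the majority bit.

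Suppose the hub acts on a uniformly random set of $k$ agents, with randomness independent of the local agents. Let $p(b)$ be the probability that it plays 1.

If $p(\mathbf 0)\ge1/2$ or $p(\mathbf 1)\le1/2$, the second reward term loses at least $1/2$ at that state. Otherwise, flip the bits one at a time. Each flip changes $p$ by at most $k/n$, so some $b$ has $|p(b)-1/2|\le k/n$. At that state, each $a_i$ is independent of the hub's action and matches it with probability at most $1/2+k/n$.

In either case, the expected average reward at time 1 falls short of the optimum by at least $1/2-k/n$. ∎
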